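# The Price of Unrolling: Tight Time and Memory Complexity of Iterative Differentiation in Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization-based meta-learning either differentiates through $K$ steps of lower-level gradient descent or differentiates the lower-level optimum implicitly. The second approach is often preferred for its time and memory costs, but the evidence compares particular algorithms. In this paper, we determine the complexity of the unrolled problem over all randomized algorithms that use gradients and Hessian-vector products. We work in high dimension, under the standard smoothness assumptions, with a strongly convex lower level of condition number $\kappa\ge K$. With memory for $s$ parameter vectors, finding an $\epsilon$-stationary point takes
$$\Theta\Big(K^4\epsilon^{-2}\Big(1+\frac{\log K}{\log s}\Big)\Big)$$
queries, for every $s$ above a polylogarithmic threshold. The implicit problem is solvable with $\tilde{\mathcal O}(\kappa^{7/2}\epsilon^{-2})$ queries and a constant number of vectors. Hence stopping the inner loop at $K=\kappa$ makes meta-training polynomially harder, even with unlimited memory. The optimal rate for the unrolled problem also requires memory polynomial in $K$.

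## 1 Introduction

Meta-learning trains shared parameters so that a model adapts well to a new task. In optimization-based approaches, adaptation is a lower-level optimization, and training needs the derivative of the adapted loss, called the hypergradient. MAML (Finn et al. 2017), ANIL (Raghu et al. 2020) and related methods (Franceschi et al. 2018) adapt by $K$ gradient steps and backpropagate through them. Implicit methods (Rajeswaran et al. 2019; Ji et al. 2021) differentiate the lower-level optimality condition instead.

Yang, Ma and Yu (2025) argue for the implicit approach. Their algorithm discards the lower-level history, and in their experiments it needs less memory and less time than iterative differentiation. This leaves a basic question: are the costs of unrolling due to backpropagation, or to the unrolled problem itself? A training method need not compute hypergradients at all. It could skip inner steps, run the inner loop backwards, or reuse work across outer iterations. We show that in the worst case none of this improves on gradient descent with checkpointing.

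### Contributions

1. We prove that every randomized algorithm needs $\Omega(K^4\epsilon^{-2})$ queries to find an $\epsilon$-stationary point of the unrolled objective, whatever its memory. The bound holds for a single task with exact derivatives and a fixed strongly convex lower-level loss.

2. We prove that memory for only $s$ vectors multiplies this bound by $\log K/\log(s\log(1/\epsilon))$.

3. We show that checkpointed gradient descent matches both bounds up to constants when $s\ge C\log^2(1/\epsilon)$. This algorithm is classical, and the lower bounds are our contribution.

4. We obtain a polynomial separation between the unrolled and implicit formulations on one class of losses. In particular, the inner-loop acceleration available to implicit methods has no counterpart for the unrolled objective.

### Related Work

Many methods reduce the cost of unrolling. They include truncation (Shaban et al. 2019), reversible learning (Maclaurin et al. 2015), randomized debiasing (Likhosherstov et al. 2020) and checkpointing (Griewank 1992; Engstrom et al. 2025). Binomial checkpointing is optimal among schedules that store and recompute states to obtain one gradient (Grimm et al. 1996). That result does not cover other algorithms or the cost of training. Ji et al. (2021) bound the Hessian-vector cost of their iterative and implicit methods by orders $\kappa^4$ and $\kappa^{7/2}$, up to logarithms. Both are upper bounds for the implicit objective.

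The bilevel lower bounds we know also concern the implicit objective. Chen, Ji and Zhang (2026) prove $\Omega(\kappa^{5/2}\epsilon^{-2})$, alongside the upper bound $\tilde{\mathcal O}(\kappa^{7/2}\epsilon^{-2})$. Gu et al. (2026) prove $\Omega(\kappa^8\epsilon^{-6})$ for stochastic gradients, and Zhang et al. (2026) give upper and lower bounds that agree up to logarithms. We know of no earlier lower bound that captures the dependence of unrolled training on $K$ or on memory.

Our proofs use several existing ideas:

- chains of hidden directions (Carmon et al. 2020);
- the bounded-memory oracle model (Woodworth and Srebro 2019; Marsden et al. 2022);
- conditional rotation invariance under matrix-vector queries (see Simchowitz et al. 2018);
- the prediction argument behind pebbling reductions in cryptography (Dwork et al. 2005);
- counting queries at separate time scales, as in data-structure lower bounds (Fredman and Saks 1989).

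## 2 Preliminaries

**Notations.** Norms are Euclidean for vectors and operator norms for matrices and tensors. The inner stepsize $\lambda\in(0,1]$ is fixed. Positive constants $c,C$, and those hidden in asymptotic notation, depend only on $\lambda$. We write $w=\lceil\log_2(1/\epsilon)\rceil$ for the word length.

### Meta-Learning

Let $\theta$ be the meta-parameters and $\phi$ the task-specific parameters, each of dimension at most $d$. A task has a validation loss $f$ and a training loss $g$. The *unrolled* objective is
$$F_K(\theta)=f(\theta,\phi^K(\theta)),\qquad \phi^0=0,\quad \phi^{k+1}=\phi^k-\lambda\nabla_\phi g(\theta,\phi^k).\tag{1}$$
The *implicit* objective is $F_\infty(\theta)=f(\theta,\phi^*(\theta))$, where $\phi^*(\theta)=\arg\min_\phi g(\theta,\phi)$.

**Assumption 1.** For every $\theta$, the function $g(\theta,\cdot)$ is $(1/\kappa)$-strongly convex.

**Assumption 2.** The maps $f$, $\nabla f$, $\nabla g$ and $\nabla^2g$ are $1$-Lipschitz in $(\theta,\phi)$.

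**Assumption 3.** We have $F(0)-\inf F\le1$ for $F\in\{F_K,F_\infty\}$, and $\|\nabla_\phi g(0,0)\|\le\epsilon^{-10}$.

Assumptions 1 and 2 are the deterministic assumptions of Yang, Ma and Yu (2025), with normalized constants. The polynomial bound in Assumption 3 allows iterates to be stored with $\mathcal O(w)$ bits per coordinate.

**Definition 1.** A *query* $(\theta,\phi,v)$ returns the exact values of $f,\nabla f,g,\nabla g$ and $\nabla^2g\,v$ at $(\theta,\phi)$. An algorithm has *memory $s$*, for an integer $s\ge1$, if it keeps at most $sdw$ bits between queries. Each query is a measurable function of these bits, the query index and a random seed. The new bits are a measurable function of the same data and the answer. The output is a function of the final bits and the seed. With *unlimited memory*, the algorithm keeps all answers.

**Definition 2.** An algorithm *finds an $\epsilon$-solution in $T$ queries* if, on every instance satisfying Assumptions 1–3, it makes at most $T$ queries and outputs $\theta$ with $\|\nabla F_K(\theta)\|\le\epsilon$ with probability at least $2/3$.

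**Remark 1.** A single task is a special case of a task distribution, so our lower bounds also apply to stochastic meta-learning. Papers that require $\|\nabla F\|^2\le\epsilon$ would write our $\epsilon^{-2}$ as $\epsilon^{-1}$.

### Main Challenges

The smoothness constant of $F_K$ reaches order $K^3$ only through the third derivative of $g$. The hard function must therefore be a *derivative* of a function with a Lipschitz Hessian. The usual chain is a sum of many terms, and multiplying it by an extra variable and cutting off gives third derivatives that grow with the chain length.

A second difficulty is that convex gradient steps are nonexpansive. They cannot copy or amplify a signal, so we cannot simply use the inner loop as a hash chain. Finally, the cost must be paid again at every outer step, even by an algorithm that has already explored the entire inner loop.

## 3 Methodology

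### Hypergradient Estimation

Set $v^K=\nabla_\phi f(\theta,\phi^K)$. The chain rule gives
$$v^k=\big(I-\lambda\nabla^2_\phi g(\theta,\phi^k)\big)v^{k+1},\qquad \nabla F_K(\theta)=\nabla_\theta f(\theta,\phi^K)-\lambda\sum_{k<K}\nabla^2_{\theta\phi}g(\theta,\phi^k)v^{k+1}.\tag{2}$$
Recursive checkpointing supplies the states in the reverse order that (2) needs.

> **Subroutine 1** (reverse an interval of steps, given its first state).
> 1. If the interval is one step, update $v$ and the running sum in (2), and return.
> 2. Cut the interval into at most $\lfloor\sqrt s\rfloor$ nearly equal pieces, using as many as possible. Run forward and save the first state of each piece.
> 3. Recurse on the pieces from last to first, discarding each saved state after use.

> **Algorithm 1** (checkpointed gradient descent). Start at $\theta=0$, set $L_F=CK^3$, and repeat:
> 1. Compute $\phi^K$ and $v^K$. Run Subroutine 1 to obtain an estimate $\widehat\nabla$ of $\nabla F_K(\theta)$.
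> 2. If $\|\widehat\nabla\|\le3\epsilon/4$, output $\theta$. Otherwise set $\theta\leftarrow\theta-\widehat\nabla/L_F$.

### Hard Instance Design

One coordinate of $\phi$ serves as a clock, which lets a single strongly convex loss run a different convex step at each time. The inner loop then has three parts. The first copies $\theta$ into $\phi$ with gain $\Theta(K)$. The second passes one copy through a random linear *channel*. The third accumulates a hard function for $\Theta(K)$ steps.

The hard function has $n=\Theta(K^3\epsilon^{-2})$ links, arranged as a smooth binary search tree. Reaching link $i$ reveals a vector $b_i$ at the channel's output. To pass the link, the algorithm must find the corresponding input direction $a_i$.

A *parallel* channel spreads $a_i$ over $\Theta(K)$ steps, a constant fraction of which must be queried. A *serial* channel forces its stages to be visited in reverse order. We lock those stages with random keys of geometrically increasing lifetimes. An algorithm with little memory must then pay $\Omega(K)$ queries for each lifetime.

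## 4 Complexity Analysis

The following theorem is our main result. All proofs are in Appendix B.

**Theorem 1.** There are constants $c,K_0>0$ such that the following holds whenever $K_0\le K\le\min\{\kappa,1/\epsilon\}$ and $d\ge\epsilon^{-21}$. Suppose that an algorithm finds an $\epsilon$-solution in $T$ queries.

(a) Even with unlimited memory, $T\ge cK^4\epsilon^{-2}$.

(b) With memory $s$, $\;T\ge cK^4\epsilon^{-2}\,\dfrac{\log K}{\log(sw)}$.

**Theorem 2.** Let $2\le K\le1/\epsilon$ and $s\ge Cw^2$. Under Assumptions 1–3, Algorithm 1 can be run with memory $s$. It finds an $\epsilon$-solution in $\mathcal O\big(K^4\epsilon^{-2}(1+\log K/\log s)\big)$ queries.

Together, these theorems determine the trade-off between time and memory.

**Corollary 1.** Under the conditions of Theorem 1, the optimal number of queries with memory $s\ge Cw^2$ is
$$\Theta\big(K^4\epsilon^{-2}(1+\log K/\log s)\big).$$
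If $1/\epsilon$ is polynomial in $K$, the rate $\mathcal O(K^4\epsilon^{-2})$ is attainable if and only if $s\ge K^{\Omega(1)}$.

**Corollary 2.** Under the conditions of Theorem 1 with $K=\kappa$, an $\epsilon$-stationary point of $F_\infty$ can be found with $\mathcal O(\kappa^{7/2}\epsilon^{-2}w)$ queries and $\mathcal O(1)$ stored real vectors. On the same class of losses, an $\epsilon$-stationary point of $F_K$ requires $\Omega(\kappa^4\epsilon^{-2})$ queries.

**Remark 2.** Some upper limit on $K$ is necessary for this separation, because $\nabla F_K$ converges geometrically to $\nabla F_\infty$. The hard instances are high-dimensional, and their inner loops start polynomially far from the optimum. That distance enters the upper bounds only through logarithms.

## 5 Conclusion

We determined the query complexity of unrolled meta-learning in the horizon, the accuracy and the memory. In the worst case, the advantage of implicit differentiation comes from the problem it solves, and no algorithm for the unrolled objective can remove it. Our bounds are not known to be tight for $s<Cw^2$. The optimal dependence on task variance and the low-dimensional case also remain open.

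# Technical Appendices

**Outline.** Appendix A fixes notation. Appendix B.1 proves four general lemmas, B.2 proves Theorem 1, B.3 proves Theorem 2, and B.4 proves the corollaries.

## A Notations

- $\langle y\rangle=\sqrt{1+\|y\|^2}$.
- $\chi$ is a smooth radial cutoff with values in $[0,1]$. It equals $1$ on the ball of radius $2$ and vanishes outside radius $3$.
- $\Gamma(x)=\psi(\|x\|)$, where $\psi$ vanishes on $[0,1]$, and $\psi''$ increases smoothly from $0$ at $1$ to $4$ at $3/2$ and then stays constant. Thus $\Gamma$ is convex, and $\nabla^2\Gamma\succeq I$ for $\|x\|\ge2$.
- The first three derivatives of $\chi$, and the second and third derivatives of $\Gamma$, are bounded independently of the dimension.
- $R_0=\epsilon^{-2}$, $R_1=K^2R_0$, $R_2=K^4R_1$ and $R_3=KR_2\le\epsilon^{-9}$.
- $\nu=1-2\lambda/K$. We take $K_0$ large, so that $\nu^K\ge1/10$.

## B Proofs

### B.1 Technical Lemmas

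Lemma 1 constructs a hard function as the derivative of a function with bounded third derivative. Let $n=2^J$ and $B=n^{1/8}$, and fix unit vectors $a_1,\dots,a_n$. The variables are $u\in\mathbb R$, $p\in\mathbb R^n$ and $y=(y_1,\dots,y_n)$, with $y_i$ in the same space as $a_i$. Call $y_i$ *unaligned* if $\langle a_i,y_i\rangle\le\|y_i\|/5$. This property is invariant under positive scaling.

**Lemma 1.** There is a smooth function $G(u,y,p)$, odd in $u$, with the following properties. Write $Q=\partial_uG$ and $h(y)=Q\big(0,y,(\langle a_i,y_i\rangle)_i\big)$.

(a) $\|\nabla^2G\|\le CB$ and $\|\nabla^3G\|\le C$.

(b) $|Q(0)|\le Cn$, $\;Q\ge-Cn$, and $\operatorname{sgn}(u)\,\partial_uQ\ge\min\{|u|,1\}$.

(c) For each $i$ there is a function $G^{(i)}$ that involves neither $a_i,\dots,a_n$ nor $p_{i+1},\dots,p_n$, and that equals $G$ near every point where $y_i,\dots,y_n$ are unaligned.

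(d) If $y_n$ is unaligned, some unit vector $e$ satisfies $\langle\nabla h(y),e\rangle\le-c$ and $\langle y,e\rangle\le Cn$.

*Proof.* **Construction.** Let $\xi$ be smooth and convex, and equal to $\max\{t,1/4\}-1/2$ outside $(1/5,3/10)$. Put
$$t_i=\langle a_i,y_i\rangle/\langle y_i\rangle,\qquad X_i=\langle y_i\rangle\,\xi(t_i),\qquad Y_i=p_i-\tfrac12\langle y_i\rangle .$$
Then $|X_i|\le\langle y_i\rangle/2$. Since $X_i$ is $1$-homogeneous in $(1,y_i)$, we have $\|\nabla^rX_i\|\le C\langle y_i\rangle^{1-r}$ for $r\le3$.

We use three smooth nondecreasing functions:

- $\omega$ equals $0$ on $(-\infty,2]$ and $1$ on $[4,\infty)$.
- $\Psi$ is odd, with $\Psi'\le1$, $\Psi'=1$ on $[2,4]$, and $\Psi'(t)=0$ unless $1<|t|<5$.
- $\Phi=\pi/2+\arctan$.

Let $\varrho_j=2^{7j/8}$, $\alpha_0=\pi$ and $\alpha_j=2\alpha_{j-1}+16\varrho_j$, so that $\alpha_j\le C2^j$. Consider the binary tree of dyadic intervals of $[n]=\{1,\dots,n\}$. At a leaf, set $G_{\{i\}}=-\tanh(u)\Phi(Y_i)$.

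Let $I$ have height $j\ge1$, left half $I'$ and right half $I''$. Write $i'=\max I'$, $i''=\max I''$ and $\omega_I=\omega(X_{i'}/\varrho_j)$, and set
$$G_I=(1-\omega_I)G_{I'}+\omega_IG_{I''}-\varrho_j\tanh\Big(\frac u{\varrho_j}\Big)\Big[\alpha_{j-1}\omega_I+\varrho_j\Psi\Big(\frac{X_{i'}}{\varrho_j}\Big)+\varrho_j\Psi\Big(\frac{X_{i''}}{\varrho_j}\Big)\Big].$$
Let $y^{(j)}$ collect the blocks $y_{i'}$ over all nodes of height $j$, and let $y^{(J+1)}=y_n$. These groups partition the blocks. For a small constant $\beta$ and a large constant $C_0$, define
$$G=G_{[n]}+\beta\sum_{j=1}^{J+1}u\sqrt{\varrho_j^2+u^2+\|y^{(j)}\|^2}+C_0Bu\sqrt{B^2+u^2}.\tag{3}$$

**(a)** The functions $\omega(X_i/\varrho_j)$ and $\Psi(X_i/\varrho_j)$ vary only where $\langle y_i\rangle\ge\varrho_j$. Their $r$th derivatives are therefore at most $C\varrho_j^{-r}$. Let $D_r(j)$ be the supremum of $\|\nabla^rG_I\|$ at height $j$. We have $D_r(0)\le C$, and the product rule gives
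$$D_r(j)\le D_r(j-1)+C\sum_{r'<r}\varrho_j^{r'-r}D_{r'}(j-1)+C2^j\varrho_j^{1-r}.$$
For $r=0,1,2$, the sequence $2^j\varrho_j^{1-r}$ grows geometrically. Induction on $r$ then gives $D_r(j)\le C2^j\varrho_j^{1-r}$, and so $D_2(J)\le CB$. For $r=3$, the increments are at most $C2^{-3j/4}$, so $D_3(J)\le C$.

By homogeneity, the $j$th summand in (3) has second derivative at most $C$ and third derivative at most $C/\varrho_j$. For the last term, the bounds are $CB$ and $C$. Summing proves (a).

**(b)** Let $G_0$ be $G$ without its last term. Oddness and the bounds above give $|\partial_u^2G_0|\le C\min\{|u|,B\}$, with $C$ independent of $C_0$. The second derivative of $Bu\sqrt{B^2+u^2}$ is $Bu(3B^2+2u^2)(B^2+u^2)^{-3/2}$. It has the sign of $u$ and size at least $\min\{|u|,B\}$. A large $C_0$ therefore gives the third claim, and $Q$ is minimized in $u$ at $u=0$.

Write $h_I=\partial_uG_I|_{u=0}$. Then $h_{\{i\}}=-\Phi(Y_i)$, and
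$$h_I=(1-\omega_I)h_{I'}+\omega_I(h_{I''}-\alpha_{j-1})-\varrho_j\Psi(X_{i'}/\varrho_j)-\varrho_j\Psi(X_{i''}/\varrho_j).\tag{4}$$
By induction, all $h_I$ of height $j$ take values in a common interval of length $\alpha_j$, and $|h_I|\le C2^j$. The other terms of $Q$ at $u=0$ are nonnegative, and they are at most $Cn$ at the origin. This proves the first two claims.

**(c)** Obtain $G^{(i)}$ by replacing $X_l$ with $-\langle y_l\rangle/4$ for all $l\ge i$. If $y_l$ is unaligned, then $t_l<1/5$, so this changes nothing locally. The path to a leaf $l>i$ turns right at the node with $i'=l-1$. That turn has weight zero in $G^{(i)}$, so $p_l$ does not appear.

**(d)** Now $p_i=\langle a_i,y_i\rangle$. Up to an additive constant,
$$h=h_{[n]}+\beta\sum_j\sqrt{\varrho_j^2+\|y^{(j)}\|^2}.$$
We first record some facts about one block, omitting its index. With $\hat y=y/\langle y\rangle$,
$$V:=\nabla Y=a-\hat y/2,\qquad \nabla X=\xi'a+(\xi-t\xi')\hat y,$$
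where $\xi'\in[0,1]$, $\xi-t\xi'\in[-\frac12,-\frac14]$ and $\|V\|\in[\frac12,\frac32]$. We claim that
$$Y\le X,\qquad |Y|\le8|X|,\qquad \langle\nabla X,y\rangle\le X+\tfrac12,\qquad\langle\nabla Y,y\rangle\le Y+\tfrac12,\tag{5}$$
$$\langle\nabla X,V\rangle\ge\tfrac3{160}\quad\text{whenever }|X|\ge1.\tag{6}$$
The first inequality follows from $\xi(t)\ge t-1/2$. The two radial bounds follow from $\langle\hat y,y\rangle=\langle y\rangle-1/\langle y\rangle$.

For the remaining claims, if $t\ge3/10$ then $X=Y$ and $\nabla X=V$. If $t\le3/10$, then $\langle y\rangle\le5|X|$, which gives $|Y|\le8|X|$. In that case $|X|\ge1$ implies $\|\hat y\|^2\ge3/4$, hence $\langle V,\hat y\rangle\le-3/40$. Since $\langle V,a\rangle>0$, (6) follows.

In (4) we have $h_{I''}-\alpha_{j-1}\le h_{I'}$. By induction, every $h_I$ is therefore nonincreasing in each $X_i$ and each $Y_i$. Its derivative in $X_i$ vanishes when $|X_i|\le1$. Either of the following cases now gives (d).

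*Case A: for some $i$ with $|X_i|\le4\varrho_J$, the derivative of $h_{[n]}$ in $X_i$ or $Y_i$ is at most $-\Phi'(32)$.* Take $e=V_i/\|V_i\|$ in block $i$. By (6) and monotonicity, $h_{[n]}$ has derivative at most $-c$ along $e$. The other terms contribute at most $\beta$, which we choose below $c/2$. By (5), $\langle y,e\rangle\le Cn$.

*Case B: for some block $y_i$ of a group $y^{(j)}$, we have $X_i<-2\varrho_j$, and locally $h_{[n]}$ depends on no other block of that group.* Take $e=-y^{(j)}/\|y^{(j)}\|$. By (5), both $X_i$ and $Y_i$ increase along $e$, so $h_{[n]}$ does not increase. Since $\|y^{(j)}\|\ge\varrho_j$, we get $\langle\nabla h,e\rangle\le-\beta/\sqrt2$. Also $\langle y,e\rangle\le0$.

It remains to show that one case occurs. Since $y_n$ is unaligned, $X_n<0$. If $X_n<-4\varrho_J$, Case B holds with $j=J+1$. Otherwise descend from the root, maintaining two invariants at the current node $I$ of height $j$:

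- $|X_{\max I}|\le4\varrho_j$;
- locally, $h_{[n]}$ equals $h_I$ plus a constant plus the $\Psi$-terms of the ancestors of $I$.

If $|X_{i'}|$ or $|X_{i''}|$ lies in $[2\varrho_j,4\varrho_j]$, its $\Psi$-term gives Case A. Otherwise $|X_{i''}|<2\varrho_j\le4\varrho_{j-1}$, and there are three possibilities:

- If $X_{i'}>4\varrho_j$, move to $I''$.
- If $|X_{i'}|<2\varrho_j$, move to $I'$.
- If $X_{i'}<-4\varrho_j$, Case B holds, because all other blocks that appear belong to other groups.

Both moves preserve the invariants. At a leaf we have $|X_i|\le4$, so $|Y_i|\le32$ and Case A holds. ∎

Lemma 2 realizes a time-varying iteration with one strongly convex loss. A *program* is an iteration
$$x^{k+1}=x^k-\nabla_xP_k(\theta,x^k),\qquad z^{k+1}=z^k-\nabla Z_k(z^k),\qquad x^0=0,\ z^0=0,$$
with smooth $P_k$ and $Z_k$, together with *gates* $\pi_k$. Each gate is either the constant $1$ or has the form $\pi_k(z)=\chi\big((\Pi_kz-\zeta_k)/(KR_1)\big)$, where $\Pi_k$ is a coordinate projection. The program is *$\eta$-admissible* if:

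- $P_k(0)=Z_k(0)=0$, $\|\nabla P_k(0)\|\le\eta R_1$ and $\|\nabla Z_k(0)\|\le\eta R_2$;
- the second and third derivatives of $P_k$ and $Z_k$ have norm at most $4\eta$;
- $Z_k$ is convex, and $\nabla_x^2P_k\succeq-(\eta/K)I$;
- for $\|\theta\|\le3R_0$, we have $\|x^k\|<R_1$ and $\|z^k\|<R_2$, and $\|\Pi_kz^k-\zeta_k\|\le KR_1$ at every gated step.

**Lemma 2.** There is a constant $\eta\in(0,1/4)$ with the following property. For every $\eta$-admissible program, the function $g$ in (7), with $\phi=(\tau,x,z)$, is $(1/K)$-strongly convex in $\phi$ and satisfies the conditions on $g$ in Assumptions 2 and 3. For $\|\theta\|\le3R_0$, its iterates are $\phi^k=(\tau_k,\nu^kx^k,\nu^kz^k)$. For every $\theta$, its minimizer has $x=0$.

*Proof.* Let $\tau_0=0$ and $\tau_{k+1}=\nu\tau_k+70R_3$. Consecutive values differ by $70R_3\nu^k\ge7R_3$. Define
$$g_k(\theta,x,z)=\pi_k(z)\,\chi\Big(\frac\theta{R_1}\Big)\chi\Big(\frac x{10R_1}\Big)P_k(\theta,x)+\chi\Big(\frac z{10R_2}\Big)Z_k(z),$$
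$$\begin{aligned}\lambda g={}&\frac\lambda K\|\phi\|^2-70R_3\tau+\sum_{k<K}\chi\Big(\frac{\tau-\tau_k}{R_3}\Big)\nu^{2k+1}g_k(\theta,\nu^{-k}x,\nu^{-k}z)\\&+C_1\eta\big[R_1^2\,\Gamma(x/R_1)+R_2^2\,\Gamma(z/R_2)\big].\end{aligned}\tag{7}$$
The summands have disjoint supports in $\tau$. In this proof, $C$ and $C_1$ are absolute constants.

Admissibility gives $|g_k|\le C\eta R_2^2$, $\|\nabla g_k\|\le C\eta R_2$ and $\|\nabla^2g_k\|,\|\nabla^3g_k\|\le C\eta$. Hence the second and third derivatives of $g$ are at most $2/K+C\eta/\lambda\le1$ for small $\eta$. Also $\|\nabla_\phi g(0,0)\|\le CR_3/\lambda\le\epsilon^{-10}$.

Now consider $\lambda\nabla_\phi^2g$. Every term in which the clock cutoff is differentiated has norm at most $C\eta/K$, because $R_3=KR_2$. The same holds when a gate is differentiated, because the gate has length scale $KR_1$ and multiplies a function of size $C\eta R_1^2$ with gradient at most $C\eta R_1$. The remaining terms are $(2\lambda/K)I$, an $x$-block and a $z$-block.

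If $\|x\|\le2R_1$, the cutoff in $x$ equals $1$ and its derivatives vanish, so the $x$-block is $\succeq-(\eta/K)I$. If $\|x\|\ge2R_1$, the term $C_1\eta\nabla^2\Gamma$ makes this block positive semidefinite for large $C_1$. The $z$-block is handled in the same way. Thus
$$\nabla^2_\phi g\succeq\Big(\frac2K-\frac{C\eta}{\lambda K}\Big)I\succeq\frac1K I.$$

Near $(\tau_k,\nu^kx^k,\nu^kz^k)$, the gate and all cutoffs of summand $k$ equal $1$, and both $\Gamma$-terms vanish. The formula for the iterates follows by induction. Finally, the point $(70R_3/(1-\nu),0,0)$ lies beyond all clock windows, and $\nabla_\phi g$ vanishes there. ∎

Lemma 3 shows that a vector cannot be pulled back through random rotations without querying them in order.

**Lemma 3.** Let $U_1,\dots,U_N$ be Haar orthogonal matrices on $\mathbb R^m$ and let $b$ be a uniform unit vector, all independent. A deterministic procedure adaptively requests at most $D\le m/2$ products $U_jx$ or $U_j^\top x$. At a time of its choice it is told $b$. It halts before the indices requested after that time contain $N,N-1,\dots,1$ as a subsequence. It then outputs a subspace $\mathcal W$ of dimension at most $D$. Then
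$$\mathbb E\,\|\mathrm{Proj}_{\mathcal W}\,U_1^\top\cdots U_N^\top b\|^2\le4D/m .$$

*Proof.* Let $v_N=b$ and $v_{j-1}=U_j^\top v_j$. Let $t_{N+1}$ be the time at which $b$ is revealed. Let $t_j$ be the time of the first request to $U_j$ after $t_{j+1}$, or the halting time if there is none. Thus $t_1$ is the halting time. Let $\mathcal H_j$ be the transcript just before $t_j$.

The requests to $U_j$ before $t_j$ determine $U_j$ on a subspace $\mathcal X_j$. Put $\mathcal W_j=U_j\mathcal X_j$ and $\mathcal W_0=\mathcal W$. All those requests precede $t_{j+1}$, so $\mathcal W_j$ is determined by $\mathcal H_{j+1}$.

Condition on $\mathcal H_j$ and on the matrices other than $U_j$. This fixes $v_j$ and $\mathcal W_{j-1}$. By Haar invariance, $U_j$ restricts to a uniformly random isometry from $\mathcal X_j^\perp$ to $\mathcal W_j^\perp$. Hence $v_{j-1}$ is the fixed vector $U_j^\top\mathrm{Proj}_{\mathcal W_j}v_j$ plus a uniform point of a centered sphere of radius at most $1$ in $\mathcal X_j^\perp$. Since $\dim\mathcal X_j^\perp\ge m/2$,
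$$\mathbb E\|\mathrm{Proj}_{\mathcal W_{j-1}}v_{j-1}\|^2\le\mathbb E\|\mathrm{Proj}_{\mathcal W_j}v_j\|^2+\tfrac2m\mathbb E\dim\mathcal W_{j-1}.$$
The vector $b$ is independent of $\mathcal W_N$, so $\mathbb E\|\mathrm{Proj}_{\mathcal W_N}b\|^2=\mathbb E\dim\mathcal W_N/m$. Sum over $j$, using $\sum_{j=0}^N\dim\mathcal W_j\le2D$. ∎

Lemma 4 limits how many random keys a small memory can retain. Independent random *shares* are partitioned into groups, and each group determines a *key*. Each query selects at most one key to *test* against a point, and at most one share to *read*. Its answer is determined by the query, the share read, the outcome of the test, and the tested key if the test succeeds. Suppose that, conditionally on any proper subset of a key's shares, each fixed test succeeds with probability at most $\mathsf p$.

A key is *guessed after time $t$* if some query $t'>t$ tests it successfully, although queries $t+1,\dots,t'-1$ have not read all its shares.

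**Lemma 4.** Consider a deterministic algorithm with $S$ bits of memory and $T$ queries. Except with probability $T2^S(T\mathsf p)^{\sigma+1}$, for every $t$ at most $\sigma$ keys are guessed after time $t$.

*Proof.* Fix $t$, a memory state, and a set $\mathcal T$ of $\sigma+1$ later times. Simulate the algorithm from that state, starting with no shares exposed. Expose each share when it is read, and treat tests as follows.

- At a time outside $\mathcal T$, answer truthfully if all shares of the tested key are exposed. Otherwise declare that the test failed.
- At a time in $\mathcal T$, abort unless the query tests a key with an unexposed share. Expose all shares of that key, and abort unless the test succeeds.

The simulation depends only on exposed shares. It therefore passes all times in $\mathcal T$ with probability at most $\mathsf p^{\sigma+1}$.

Suppose that the true run guesses more than $\sigma$ keys after $t$. Choose its actual state at time $t$, and let $\mathcal T$ contain the first $\sigma+1$ times at which a new key is guessed. Until the last of these times, any successful test of a key with an unexposed share is a new guess, and so occurs at a time in $\mathcal T$. By induction, the simulation agrees with the true run and passes. A union bound over $t$, the state and $\mathcal T$ completes the proof. ∎

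### B.2 Proof of Theorem 1

Fix $\eta$ from Lemma 2. Set
$$M=\lfloor K/3\rfloor,\qquad m=\lceil\epsilon^{-14}\rceil,\qquad \ell=C_2\epsilon/K^2,\qquad\delta=M\ell B,$$
where $B=n^{1/8}$ and $n$ is the largest power of two not exceeding $c_2K^3\epsilon^{-2}$. We choose $C_2$ large, then $c_2\le1$ small, and then $K_0$ large. Since $\epsilon\le1/K$,
$$\epsilon B\le K^{-3/8},\qquad\delta B\le CK^{-3/4},\qquad \ell n/M\le C/\epsilon.\tag{8}$$
We may assume $T\le nK^2$, since otherwise both bounds hold.

#### Step 1: Two channels

A channel consists of $M$ unit-stepsize gradient steps on convex quadratic forms in a register $o$. Each form has Hessian norm at most $2\eta$. Started at $o=(y,0)$, the channel ends at $Ay$ for a linear map $A$ with $\|A\|\le1$. Each channel below satisfies
$$\langle\tilde b,Ay\rangle=\gamma\langle a,y\rangle.\tag{9}$$
Here $b$ is a uniform unit vector in $\mathbb R^m$, $\tilde b$ is $b$ placed in the output coordinates, $a$ is a unit vector, and $\gamma\in[c,1]$ is not random. All matrices $U_j$ are independent and Haar distributed.

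*Parallel channel, for part (a).* Let $o=(o^1,\dots,o^M,o^0)$, with blocks in $\mathbb R^m$. Step $k$ uses the form $\frac\eta2\|U_ko^k-o^0/\sqrt M\|^2$. The output block ends at
$$o^0=\frac\eta{\sqrt M}\sum_{k=1}^M\Big(1-\frac\eta M\Big)^{M-k}U_ky^k .$$
So (9) holds with $\gamma\ge\eta/2$ and $a=(\mu_kU_k^\top b)_k$, where $\sum_k\mu_k^2=1$ and $0<\mu_k\le2/\sqrt M$.

*Serial channel, for part (b).* We turn the signal slowly, as in the Zeno effect for products of projections. Let $N$ be the largest even integer with $N^2\le M$, and let $\vartheta=\pi/(2N)$. By the intermediate value theorem, some $\varsigma\in(0,\tan\vartheta)$ satisfies $\varsigma=(1-\varsigma^2/\eta)\tan\vartheta$. The matrix
$$E=\begin{pmatrix}\varsigma^2/\eta&-\varsigma\\-\varsigma&\eta\end{pmatrix}$$
satisfies $0\preceq E\preceq2\eta I$. Moreover $(I-E)(1,0)^\top=\alpha(\cos\vartheta,\sin\vartheta)^\top$ with $1-4/(\eta N^2)\le\alpha\le1$. Let $E_r$ be $E$ conjugated by the rotation through $r\vartheta$.

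The channel has $N$ *stages* of $N$ steps each, followed by idle steps. In stage $j$, write $o=(o',o'')\in\mathbb R^{2m}$, where $o'$ holds the signal. For $r=0,\dots,N-1$, apply the quadratic form with Hessian $E_r\otimes I$ in the variables $(o',U_j^\top o'')$. The stage maps $(v,0)$ to $(0,\alpha^NU_jv)$, after which the two halves exchange roles. So (9) holds with $a=U_1^\top\cdots U_N^\top b$ and $\gamma=\alpha^{N^2}\ge e^{-8/\eta}$.

In either channel, the value, gradient and one Hessian-vector product of a form can be computed from four products with a single $U_j$ or its transpose.

#### Step 2: Keys

For part (a), there is no variable $z$, and all gates equal $1$.

For part (b), put $\sigma=7sw$ and $H=2\sigma+2$. If $H>N$, then $\log K/\log(sw)\le C$, and (b) follows from (a). Otherwise let $L=\lfloor\log_HN\rfloor\ge1$.

For $l=0,\dots,L$, cut the stages $1,\dots,N$ into consecutive *$l$-blocks* of $H^l$ stages, the last possibly incomplete. Each level $l<L$ has two registers in $z$, each of dimension $m'=\lfloor d/(4\log_2K)\rfloor$. One register is *active* and does not move. The roles of the two registers switch after each $l$-block.

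During a complete $l$-block, the inactive register $z'$ evolves as follows.

- In each step of the first half, $Z_k$ contains $\frac\eta2\|z'\|^2$, which contracts it.
- In each step of the second half, $Z_k$ contains a linear term that adds a fresh *share* to it. Shares are independent and uniform in the ball of radius $K^2R_1$.

The *key* of the next $l$-block is the sum of these $NH^l/2$ shares. The first block has key $0$ and no shares. During a stage, $\Pi_k$ selects the $L$ active registers, and $\zeta_k$ lists their keys. Outside the stages, $Z_k=0$ and $\pi_k=1$.

By induction, every register has norm at most $K^3R_1$. Each active register lies within $(1-\eta)^{N/2}K^3R_1\le R_1$ of its key. Also $\|\nabla Z_k(0)\|\le\sqrt LK^2R_1$. The admissibility conditions on $Z_k$, $z^k$ and the gates therefore hold.

#### Step 3: The instance

Take $n$ independent copies of the chosen channel, with vectors $a_i,b_i$ and registers $o_i$. Let $\theta=(\theta_0,\theta_1,\dots,\theta_n)$ with $\theta_0\in\mathbb R$, and let $x=(u',u,y,o)$. The vectors $\theta$ and $(\tau,x)$ have dimension at most $nKm+3\le d/2$, and $z$ has dimension at most $d/2$.

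Regard $G$ from Lemma 1 as a function of $(u,y,o)$ by setting $p_i=\langle\tilde b_i,o_i\rangle/\gamma$. This changes only the constants in Lemma 1(a). The program has three parts of $M$ steps each, followed by idle steps.

1. $P_k=-\eta\sum_i\big(\langle\theta_i,y_i\rangle+\langle(\theta_i,0),o_i\rangle\big)$.
2. $P_k$ is the sum of the current forms of the $n$ channels.
3. $P_k=\eta'\ell^3G\big((u,y,o)/\ell\big)-\eta\theta_0(u+u')$, for a small constant $\eta'\le1$.

The $G$-term has third derivative at most $C\eta'\le\eta$. Its Hessian has norm at most $C\ell B\le\eta/K$ by (8). At the origin it vanishes and has gradient at most $C\ell^2n\le\eta R_1$. Thus the conditions on $P_k$ hold. We check the bound on $x^k$ in Step 4.

Let $g$ be given by Lemma 2. Let $\varpi$ be smooth and convex, zero on $[0,1]$, and of slope $1/2$ on $[2,\infty)$. Write $\mathsf r=\nu^{-K}(u'-u)$, and for a small constant $c_f$ define
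$$f(\theta,\phi)=c_f\,\chi(\theta/R_0)\,\chi(\mathsf r/R_0)\,\mathsf r+R_0\,\varpi(\|\theta\|/R_0).$$
Both $f$ and $\nabla f$ are $1$-Lipschitz, and $f$ is not random.

#### Step 4: The unrolled objective

We show that the instance satisfies Assumptions 1–3, and that
$$\theta_n\text{ unaligned}\quad\Longrightarrow\quad\|\nabla F_K(\theta)\|>\epsilon.\tag{10}$$

Use the scaled input $\bar y=(y_0,y)=\eta M\theta/\ell$. Let $q_k$ be $(u,y,o)/\ell$ after $k$ steps of the third part, and let $e_u$ be the unit vector of the coordinate $u$. With $A$ now denoting the block-diagonal map of all the channels,
$$q_0=(0,y,Ay),\qquad q_{k+1}=q_k-\eta'\ell\,\nabla G(q_k)+\frac{y_0}Me_u.\tag{11}$$
At the end of the program,
$$u'-u=\eta'\ell^2M\,\bar Q(\bar y),\qquad\text{where }\ \bar Q=\frac1M\sum_{k<M}Q(q_k).$$

*Positions.* Since $G$ is odd in $u$, we have $\nabla G(q_0)=Q(q_0)e_u$. Put $\Lambda=y_0-\eta'M\ell Q(q_0)$. Then
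$$q_{k+1}-q_k=(\Lambda/M)e_u-\eta'\ell\big(\nabla G(q_k)-\nabla G(q_0)\big).$$
By induction, the last term has norm at most $C\delta|\Lambda|/M$. Writing $u_k$ for the first coordinate of $q_k$, we get
$$\|q_k-q_0\|\le2|\Lambda|,\qquad\operatorname{sgn}(\Lambda)\,u_k\ge\frac{k|\Lambda|}{2M}.\tag{12}$$
Lemma 1 gives $\|\nabla Q\|\le CB$, and hence $|Q(q_0)|\le Cn+CB\|y\|$. For $\|\theta\|\le3R_0$, it follows that $\|x^k\|\le C(M\|\theta\|+\ell n)<R_1$. The program is therefore admissible. The same bounds give $|\bar Q(0)|\le Cn$.

*Derivatives.* Differentiating (11) shows that the Jacobian of $q_k$ in $\bar y$ is within $C\delta$ of the linear map $\bar y\mapsto(ky_0/M,y,Ay)$. Hence $\|\nabla\bar Q\|\le CB$, and up to errors of norm $C\delta B$,
$$\partial_{y_0}\bar Q=\frac1M\sum_{k<M}\frac kM\,\partial_uQ(q_k),\qquad\nabla_y\bar Q=\frac1M\sum_{k<M}\big(\nabla_yQ+A^\top\nabla_oQ\big)(q_k).\tag{13}$$

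Suppose that $y_n$ is unaligned. We claim that some unit vector $e$ satisfies
$$\langle\nabla\bar Q,e\rangle\le-c,\qquad\langle\bar y,e\rangle\le Cn+C\delta\|\bar y\|.\tag{14}$$
Let $c_3\le1$ be a small constant, and consider two cases.

- If $|\Lambda|\le c_3$, then (9), (12), (13) and the Lipschitz continuity of $\nabla Q$ give $\|\nabla_y\bar Q-\nabla h(y)\|\le C(c_3+\delta B)$. The vector from Lemma 1(d) satisfies (14).
- If $|\Lambda|>c_3$, then (12), (13) and Lemma 1(b) give $\operatorname{sgn}(\Lambda)\partial_{y_0}\bar Q\ge c_3/10-C\delta B$. Take $e$ along the coordinate $y_0$, with sign opposite to $\Lambda$. Then $\langle\bar y,e\rangle\le M\ell|Q(q_0)|$, which gives (14).

For large $K_0$, the constant $c$ in (14) does not depend on $C_2$ or $c_2$.

*Returning to $\theta$.* Let $F^\circ(\theta)=c_f\eta'\ell^2M\,\bar Q(\eta M\theta/\ell)$. Choose $C_2$ so that (14) gives $\langle\nabla F^\circ,e\rangle\le-2\epsilon$. Since $\ell^2Mn\le C_2^2c_2$, we can then choose $c_2$ so that $|F^\circ(0)|\le1/2$ and $F^\circ\ge-1/2$. We also have $\|\nabla F^\circ\|\le C\epsilon B$.

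By (8), the final value of $\mathsf r$ is at most $R_0$ in size when $\|\theta\|\le3R_0$. Consequently,
$$F_K(\theta)=\chi(\theta/R_0)F^\circ(\theta)+R_0\varpi(\|\theta\|/R_0),\qquad F_\infty(\theta)=R_0\varpi(\|\theta\|/R_0).$$
Both gaps are at most $1$. Since $K\le\kappa$, Assumptions 1–3 hold.

If $\|\theta\|\ge2R_0$, the second term of $F_K$ has gradient norm $1/2$, while the first has gradient norm at most $C\epsilon B$. So (10) holds there.

If $\|\theta\|<2R_0$, then $\nabla F_K=\nabla F^\circ+\rho\theta$, where $\rho\ge0$ and $\rho=0$ unless $\|\theta\|\ge R_0$. Suppose that $\theta_n$ is unaligned and $\|\nabla F_K\|\le\epsilon$. Then $\rho\|\theta\|\le C\epsilon B$. By (14) and (8),
$$\rho\langle\theta,e\rangle\le C\epsilon B\Big(\frac{\ell n}{MR_0}+\delta\Big)\le C\epsilon(\epsilon B+\delta B)<\epsilon .$$
Thus $\langle\nabla F_K,e\rangle<-\epsilon$, a contradiction. This proves (10).

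#### Step 5: Every link requires new queries

A query *addresses* step $k$ if its clock satisfies $|\tau-\tau_k|<3R_3$. By (7), its answer depends on the random instance only through $P_k$, $Z_k$ and $\pi_k$. A query that addresses no step has a nonrandom answer.

In the serial construction, a query *hits* stage $j$ if it addresses a step $k$ of that stage and $\|\Pi_k\nu^{-k}z-\zeta_k\|<3KR_1$. If the inequality fails, the gate and all its derivatives vanish, so the answer does not involve the channel matrices.

Cut the sequence of queries into consecutive *phases*, each ending as early as possible.

- In the parallel construction, a phase ends once it has addressed more than $M/400$ distinct channel steps.
- In the serial construction, a phase ends once it contains hits of stages $N,N-1,\dots,1$ as a subsequence.

Define an *ideal run* in which, during phase $i$, the answers use $G^{(i)}$ in place of $G$. It stops when phase $n$ ends or the algorithm halts. Call a vector *$i$-relevant* if it is the block $y_i$ of a query that addresses the third part during phases $1,\dots,i$ of this run. If the algorithm halts before phase $n$ ends, also call the block $\theta_n$ of its output $n$-relevant.

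We claim that, with probability at least $9/10$, every $i$-relevant vector is unaligned, for every $i$.

Fix $i$, and condition on the seed, the shares and all other channels. By Lemma 1(c), the ideal run can be simulated through phase $i$ without knowing $a_i$. The simulation needs $b_i$ only from the start of phase $i$. Each query requires at most four products with one matrix of channel $i$. Put $D=4T+1\le m/2$.

*Serial construction.* Stop the simulation before answering the query that would end phase $i$, or when the run ends. Reveal $b_i$ at that point if it has not yet been needed. Let $\mathcal W$ be the span of the $i$-relevant vectors. Lemma 3 and Markov's inequality give $\|\mathrm{Proj}_{\mathcal W}a_i\|\le1/10$, except with probability $400D/m$. In that event all $i$-relevant vectors are unaligned.

*Parallel construction.* Fix also a channel step $k$, and condition on the matrices other than $U_k$. Stop the simulation as above, or earlier, just before phase $i$ first addresses step $k$. Let $\mathcal W$ be the span of the $k$th sub-blocks of the $i$-relevant vectors produced so far. Lemma 3 with one matrix gives $\|\mathrm{Proj}_{\mathcal W}U_k^\top b_i\|\le1/10$, except with probability $400D/m$.

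Suppose that this holds for every $k$, and let $y$ be $i$-relevant. Let $\mathcal K$ be the set of channel steps addressed in phase $i$ before $y$ is produced. Then $|\mathcal K|\le M/400$, and
$$\langle a_i,y\rangle\le\sum_{k\in\mathcal K}\mu_k\|y^k\|+\frac1{10}\sum_{k\notin\mathcal K}\mu_k\|y^k\|\le\Big(2\sqrt{|\mathcal K|/M}+\frac1{10}\Big)\|y\|\le\frac{\|y\|}5 .$$

In both constructions, the total failure probability is at most $400nMD/m\le2000\epsilon\le1/10$. This proves the claim.

On the event of the claim, Lemma 1(c) and induction over queries show that the true and ideal runs coincide. If they halt before phase $n$ ends, (10) shows that the output is not $\epsilon$-stationary. A correct algorithm therefore completes $n$ phases with probability at least $2/3-1/10$.

In the parallel construction, each phase has more than $M/400$ queries. Hence $T\ge nM/400\ge cK^4\epsilon^{-2}$, which proves part (a).

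#### Step 6: With little memory, every phase is long

Consider the serial construction, and fix a level $l<L$. Condition on the seed and on all random data except the shares of level $l$.

A query that addresses a step of a stage reads the level-$l$ share of that step, if there is one. It also tests whether its rescaled active register at level $l$ lies within $3KR_1$ of the current key. If this test fails, the gate and its derivatives vanish, so the answer does not depend on the key. Every hit passes the test.

One unknown share is uniform in a ball of radius $K^2R_1$. Lemma 4 therefore applies with
$$\mathsf p=(3/K)^{m'}\le2^{-d/5}.$$
Since $T\le\epsilon^{-7}$ and $d\ge\epsilon^{-21}$, we have $T\mathsf p\le2^{-d/6}$. With $S=sdw$ and $\sigma=7sw$, the failure probability summed over all levels is at most $LT2^{-d/6}\le1/10$.

So there is a run that completes $n$ phases and in which, at every level, at most $\sigma$ keys are guessed after any given time. Fix one of these phases. Let $t_N<\dots<t_1$ be the times of its ordered hits. A query at time $t\in[t_N,t_1]$ that addresses stage $j$ has *lag*
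$$\min\{j':t_{j'}\le t\}-j .$$
We show that for each $l<L$, at least $N^2/16$ queries of the phase have lag in $(H^l,H^{l+1})$.

Take a complete $(l+1)$-block. It consists of $H$ consecutive $l$-blocks, with last stages $j_1<\dots<j_H$. For $i=2,\dots,H-1$, the key of the $i$th block is tested successfully at time $t_{j_i}>t_{j_H}$. Of these $2\sigma$ keys, at least $\sigma$ are not guessed after $t_{j_H}$.

For each such key, all $NH^l/2$ shares are read strictly between $t_{j_H}$ and $t_{j_i}$. During that interval, the minimum in the definition of lag lies in $(j_i,j_H]$. The shares are written during block $i-1$, whose stages lie in $(j_H-H^{l+1},\,j_i-H^l]$. All these queries therefore have lag in $(H^l,H^{l+1})$.

Different shares of one level are read by different queries. There are at least $N/(2H^{l+1})$ complete $(l+1)$-blocks, and $\sigma\ge H/4$. The number of queries counted is thus at least
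$$\frac N{2H^{l+1}}\cdot\frac H4\cdot\frac{NH^l}2=\frac{N^2}{16}.$$
The lag intervals of different levels are disjoint. Summing over levels and phases gives
$$T\ge\frac{nLN^2}{16}\ge cK^4\epsilon^{-2}\frac{\log K}{\log(sw)}.$$
This proves part (b). ∎

### B.3 Proof of Theorem 2

*Smoothness.* Assumptions 1 and 2 give $\|I-\lambda\nabla^2_\phi g\|\le1$. Hence $\phi^k$ is $k$-Lipschitz in $\theta$, and $\|v^k\|\le1$. The vector $v^K$ and every Hessian in (2) are $(K+1)$-Lipschitz in $\theta$. The recursion then makes each $v^k$ Lipschitz with constant $CK^2$. Summing in (2), $\nabla F_K$ is $L_F$-Lipschitz with $L_F=CK^3$.

*Rounding.* Round every stored vector deterministically to a $\delta_0$-net, where $\delta_0=c\epsilon/K^3$. Recomputation then reproduces the same states. By nonexpansiveness, the states have error at most $K\delta_0$. Each backward step adds at most $CK\delta_0$ to the error in $v^k$. So $\widehat\nabla$ has error at most $CK^3\delta_0\le\epsilon/8$. Including the rounding of $\theta$, each update is $-(\nabla F_K+e)/L_F$ with $\|e\|\le\epsilon/4$.

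*Queries.* At termination, $\|\nabla F_K\|\le\epsilon$. Before termination, $\|\nabla F_K\|\ge\epsilon/2$, so each update lowers $F_K$ by at least
$$\frac{\|\nabla F_K\|^2-\|e\|^2}{2L_F}\ge\frac{3\epsilon^2}{32L_F}.$$
There are therefore $\mathcal O(K^3\epsilon^{-2})$ iterations. Subroutine 1 has depth $\lceil\log K/\log\lfloor\sqrt s\rfloor\rceil$, and each depth costs at most $K$ queries. Each iteration thus costs $\mathcal O(K(1+\log K/\log s))$ queries.

*Memory.* We have $\|\nabla F_K\|\le K+1$ and $\|\phi^k\|\le K(\epsilon^{-10}+\|\theta\|)$. All stored vectors therefore have norm at most $\epsilon^{-C}$. A ball of radius $R\ge\delta_0$ has a $\delta_0$-net of size at most $(3R/\delta_0)^d$, so each vector takes at most $Cdw$ bits. The algorithm stores at most $\sqrt s\,w+C$ vectors, and its schedule is determined by the query index. For $s\ge Cw^2$ with $C$ large enough, this fits in $sdw$ bits. ∎

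### B.4 Proofs of Corollaries 1 and 2

For $s\ge w^2$, we have $\log(sw)\le\frac32\log s$, so Theorems 1 and 2 match. If $1/\epsilon$ is polynomial in $K$, then $w=\mathcal O(\log K)$. Theorem 1(b) then shows that the rate $\mathcal O(K^4\epsilon^{-2})$ forces $s\ge K^{\Omega(1)}$, and Theorem 2 gives the converse. This proves Corollary 1.

The lower bound in Corollary 2 is Theorem 1(a). The upper bound is known up to logarithms (Chen, Ji and Zhang 2026), and we recall the argument. Under Assumptions 1 and 2, $\nabla F_\infty$ is $\mathcal O(\kappa^3)$-Lipschitz (Ghadimi and Wang 2018). The outer loop of B.3 therefore needs $\mathcal O(\kappa^3\epsilon^{-2})$ hypergradients. Each is obtained by minimizing $g(\theta,\cdot)$ and then the quadratic $\frac12v^\top\nabla^2_\phi g\,v-v^\top\nabla_\phi f$, both to accuracy $\epsilon^C$. Both problems have condition number at most $\kappa$ and initial distance at most $\epsilon^{-C}$. Nesterov's accelerated method solves each with $\mathcal O(\sqrt\kappa\,w)$ queries and $\mathcal O(1)$ vectors. ∎
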